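# THE NUMBER OF SET-UPS FOR EXACTLY MINIMAX STOCHASTIC APPROXIMATION WITH A SMOOTH STRONGLY CONVEX POTENTIAL

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** The problem considered here is the following. At each point $x$ of a separable real Hilbert space $\mathcal H$ one can observe $Y_x=K(x)+\epsilon$. The error is drawn afresh from a law depending only on $x$, with $E\epsilon=0$ and $E|\epsilon|^2\le\sigma^2$. The root $\theta$ of $K$ lies within distance $V$ of a given point $X_1$, and is to be estimated from $N$ observations. On the line, when $K(x)/(x-\theta)$ lies between $m$ and $M$ and $V$ is not too large, Dvoretzky [7] obtained for the Robbins-Monro process the mean square error bound

$$\frac{V^2\sigma^2}{\sigma^2+m^2V^2N}.\tag{1}$$

Put

$$\kappa=M/m,\qquad u_0=\sigma^2/(m^2V^2),\qquad \bar u=u_0+N,\qquad \Lambda=\log(\bar u/u_0).$$

Block [3] showed that the observations can be grouped into about $\kappa\Lambda/2$ "set-ups" with no increase at all in (1). We ask how far this number can be reduced under the stronger hypothesis

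$$K=\nabla F,\qquad F(x)-\tfrac m2|x|^2\text{ is convex},\qquad |K(x)-K(x')|\le M|x-x'|,\tag{2}$$

where $0<m<M$. On the line, (2) says that all difference quotients of $K$ lie in $[m,M]$. In the absence of errors, Nesterov's acceleration [11] replaces $\kappa$ by $\sqrt\kappa$ under this hypothesis.

A *procedure with $p$ set-ups* works in $p$ stages. At each stage it uses the earlier observations, and any auxiliary randomization, to choose a finite list of points, and observes once at each entry of the list. The points need not be equal. Let $R(N,p)$ be the minimax mean square error of such procedures with at most $N$ observations, under (2), when $\mathcal H$ is infinite-dimensional. Let $P(\tau)$ be the least $p$ for which $R(N,p)$ is at most $1+\tau$ times (1).

We call the errors *normal* if their law is $N(0,\Sigma)$, where $\Sigma$ does not depend on $x$. The covariance $\Sigma$ is unknown and may be singular. The corresponding quantities for normal errors are written $R^\circ$ and $P^\circ$.

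The answer depends on the errors. If $\kappa\ge4$, $u_0\ge10^6\kappa$ and $N\ge3u_0$, then, with $C$ denoting absolute constants:

(i) for normal errors, $\tfrac12(\sqrt\kappa-1)\Lambda\le P^\circ(0)\le C\sqrt\kappa\,\Lambda$;

(ii) for general errors, $\tfrac12(\kappa-2)\Lambda\le P(0)\le\tfrac12\kappa(\Lambda+\log2)+1$;

(iii) if also $1/\kappa\le\tau\le1/50$ and $N\ge C\kappa^2$, then $P(\tau)$ is of exact order $\sqrt\kappa\,\Lambda+\sqrt{\kappa/\tau}$.

Thus with normal errors Block's number can be divided by a factor of order $\sqrt\kappa$, and by no more, while (1) is kept exactly. With general errors even his constant $\frac12$ is best possible as $\kappa,\Lambda\to\infty$. The upper bounds hold in every dimension and use one point per set-up. The lower bounds need high dimension.

Accelerated stochastic methods [2], [8] reach a constant multiple of (1), for large $N$, in $O(\sqrt\kappa\,\Lambda)$ set-ups. Estimates of that precision cannot distinguish (i) from (ii). The sensitivity to errors of accelerated methods with fixed coefficients is studied in [9], [14]. For error-free observations and deterministic sequential procedures, Drori and Taylor [6], [13] found the exact minimax error. We know of no published accelerated process that attains (1), and of no published lower bound of the kind (ii) or (iii).

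From now on we choose units and origin so that $m=\sigma=1$ and $X_1=0$, and we write $L=\kappa-1$. Then $V^2=1/u_0$, and (1) equals $1/\bar u$.

REMARK 1. It is classical that (1) cannot be lowered: $R\ge R^\circ\ge1/\bar u$ for every $p$. Take $K(x)=x-\theta$ and $\Sigma=I/d$ on a subspace of dimension $d$. Whatever the design, the data amount to $N$ independent $N(\theta,I/d)$ vectors. For $u>u_0$ the prior $N(0,I/ud)$ has Bayes risk $1/(u+N)$. The estimate may be taken in the ball of radius $V$, and the contribution of $|\theta|>V$ then vanishes as $d\to\infty$.

**2. An accelerated process for normal errors.**

THEOREM 1. *Assume (2) and normal errors, in any dimension. For all $V$ and $N$ there is a linear procedure, not depending on $\Sigma$, such that*

(α) *it has $p\le C\sqrt\kappa\,(1+\Lambda)$ set-ups, each at a single point;*

(β) *its mean square error is at most* (1);

(γ) *it takes at most $N+p$ observations, and exactly $N$ if $u_0\ge10^6\kappa$.*

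The procedure is a succession of *cycles*. A cycle starts from an estimate $z$ and a weight $u>0$. It has a length $T$ and a parameter $\lambda>0$. Put $\lambda_k=k\lambda$ and $u'=u+\lambda_1+\cdots+\lambda_T$.

At its $k$th set-up the cycle takes $n_k=\lceil\lambda_k\rceil$ observations at a point $x_k$. If their mean is $\bar Y_k$, put $o_k=x_k-\bar Y_k$. Starting with $S_0=uz$ and $Q_0=0$, define

$$Q_k=Q_{k-1}+\lambda_k(S_{k-1}+\Gamma_k),\qquad x_k=Q_k/w_k,\qquad S_k=S_{k-1}+\lambda_ko_k,\tag{3}$$

where $\Gamma_1=0$ and

$$\Gamma_k=-\tfrac12\lambda_{k-1}o_{k-1}\quad(2\le k<100),\qquad \Gamma_k=\lambda_k(2o_{k-1}-o_{k-10})\quad(k\ge100).$$

Here $w_k$ is the sum of the coefficients of $z,o_1,\dots,o_{k-1}$ in $Q_k$. The cycle ends with the estimate $z'=S_T/u'$ and the weight $u'$.

LEMMA 1. *Suppose that $u'\le2u$ and $\delta=L\lambda/u\le10^{-6}$. For normal errors,*

$$u'^2E|z'-\theta|^2\le u^2E|z-\theta|^2+(u'-u).\tag{4}$$

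*For general errors, (4) holds with its last term multiplied by $1+C_1\delta$, where $C_1$ is an absolute constant.*

REMARK 2. Estimating $\theta$ by an average of the $o_k$ is familiar from [11], [13]. Observing at a running average corrected by the latest gradient is a known form of acceleration; see [5]. The additional device here is the delayed term $-o_{k-10}$. An error ten steps old has moved $x_k$ more than twice as far as the latest error. For normal errors its correlation with the gradient is larger in nearly the same proportion, and this pays for the harm done by the term $2o_{k-1}$.

PROOF OF LEMMA 1. The cycle commutes with translations, so take $\theta=0$. Then $K(x)=x+\nabla h(x)$, where $h$ is convex, $\nabla h$ is $L$-Lipschitz, and $h(0)=0=\min h$. Let $g_k=\nabla h(x_k)$, and let $\epsilon_k$ be the mean error at the $k$th set-up. Thus $o_k=-g_k-\epsilon_k$. We have $\lambda_ku\le w_k-w_{k-1}\le2\lambda_ku$, and hence

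$$\frac{k}{k+1}\,\frac\delta L\le\frac{\lambda_k^2}{w_k}\le\frac{2\delta}L.\tag{5}$$

We use the standard inequality [11, Theorem 2.1.5]

$$\langle\nabla h(x),x-x'\rangle\ge h(x)-h(x')+|\nabla h(x)-\nabla h(x')|^2/2L.$$

Apply it at $x=x_k$, with weight $w_{k-1}$ for $x'=x_{k-1}$ and weight $w_k-w_{k-1}$ for $x'=0$. On summing, the values of $h$ telescope to $w_Th(x_T)\ge0$. With $D=\sum_{k\ge2}\lambda_k^2|g_k-g_{k-1}|^2$ we obtain

$$\sum_k\langle g_k,Q_k-Q_{k-1}\rangle\ge\sum_k\frac{\lambda_k^2|g_k|^2}{2k\delta}+\frac D{8\delta}.\tag{6}$$

Now $\lambda_kS_{k-1}=Q_k-Q_{k-1}-\lambda_k\Gamma_k$. Split $-\lambda_k\langle g_k,\Gamma_k\rangle$ into a part involving only gradients and a part involving errors.

For $k<100$ the gradient parts sum to at least $-\frac12\sum_{k<100}\lambda_k^2|g_k|^2$. For $k\ge100$, the vector $2g_{k-1}-g_{k-10}-g_k$ is a signed sum of ten consecutive increments. Therefore

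$$\langle g_k,2g_{k-1}-g_{k-10}\rangle\ge\tfrac12|g_k|^2-5\sum_{l=k-9}^k|g_l-g_{l-1}|^2,$$

and these gradient parts sum to at least $\frac12\sum_{k\ge100}\lambda_k^2|g_k|^2-61D$.

The error parts have expectations $\nu_1=0$ and

$$\nu_k=-\tfrac12\lambda_k\lambda_{k-1}E\langle g_k,\epsilon_{k-1}\rangle\quad(2\le k<100),\qquad \nu_k=\lambda_k^2E\langle g_k,2\epsilon_{k-1}-\epsilon_{k-10}\rangle\quad(k\ge100).$$

Together with (6) this gives

$$\sum\lambda_kE\langle g_k,S_{k-1}\rangle\ge\tfrac12\sum\lambda_k^2E|g_k|^2+\frac{ED}{10\delta}+\sum\nu_k.$$

Expanding each $E|S_k|^2$, and using $\lambda_k^2E|\epsilon_k|^2\le\lambda_k$, we find

$$E|S_T|^2\le E|S_0|^2+(u'-u)-\frac{ED}{5\delta}-2\sum\nu_k.\tag{7}$$

For general errors, $E\langle g_k,\epsilon_i\rangle=E\langle g_k-g_i,\epsilon_i\rangle$. Write $g_k-g_i$ as a sum of at most ten increments. Each increment and each error then occurs a bounded number of times, and the weights in any one term are within a factor 2 of each other. Schwarz's inequality gives $|\sum\nu_k|\le C(ED)^{1/2}(u'-u)^{1/2}$. The last two terms of (7) thus total at most $5C^2\delta(u'-u)$, which proves the second assertion.

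For normal errors we show that $\sum\nu_k\ge0$. This will be proved for the recursion (3) with $o_k=-\nabla h(x_k)-\epsilon_k$ and any convex $h$ with $L$-Lipschitz gradient. We may assume that the dimension is finite and $h$ is smooth. Indeed, project $z$ and the errors on increasing finite-dimensional subspaces, and restrict and mollify $h$. The gradients remain $L$-Lipschitz and converge pointwise, so each $g_k$ converges in mean square.

Let $A_k=\nabla^2h(x_k)$, so that $0\le A_k\le LI$. Put $a_k=E\operatorname{tr}(A_k\Sigma)$ and $s_k=1/n_k$. Let $c_{ki}$ be the coefficient of $o_i$ in $x_k$. The chain rule gives

$$\frac{\partial x_k}{\partial\epsilon_i}=-c_{ki}I+R_{ki},\qquad R_{ki}=\sum_{i<j<k}c_{kj}A_j(c_{ji}I-R_{ji}).\tag{8}$$

By Gaussian integration by parts (Stein's identity [12]),

$$E\langle g_k,\epsilon_i\rangle=-s_ic_{ki}a_k+s_iE\operatorname{tr}(A_kR_{ki}\Sigma).\tag{9}$$

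Note that $R_{k,k-1}=0$.

Consider first the terms $-s_ic_{ki}a_k$. For $2\le k<100$ we have $w_kc_{k,k-1}=\frac12\lambda_k\lambda_{k-1}$, so

$$\nu_k=\lambda_k^2\lambda_{k-1}^2s_{k-1}a_k/4w_k\ge0.$$

For $k\ge100$ and $i=k-10$ we have $w_kc_{k,k-1}\le3\lambda_k^2$, while

$$w_kc_{ki}\ge\lambda_i\Big(\sum_{l=i+1}^k\lambda_l-\tfrac12\lambda_{i+1}\Big)-\lambda_k^2\ge(0.9\times9.05-1)\lambda_k^2\ge7\lambda_k^2.$$

Since $s_i\ge s_{k-1}\ge s_k$, the contribution to $\nu_k$ is at least $\lambda_k^4s_ka_k/w_k$. Put $q_k=\lambda_k^2s_ka_k$. By (5), the total contribution of these terms is at least

$$\frac\delta{5L}\sum_{k\ge91}q_k.\tag{10}$$

It remains to bound the trace terms. Put $\gamma=24\delta$. For $1\le l-j\le10$, (3) and (5) give $|c_{lj}|\le12\lambda_l^2/w_l\le\gamma/L$. For a random matrix $B$ write $\|B\|=(E\operatorname{tr}B\Sigma B^*)^{1/2}$. Then $\|A_j\|\le\sqrt{La_j}$ and $\|A_jB\|\le L\|B\|$.

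Fix $k\ge100$ and $i=k-10$. For $i<l\le k$, (8) gives

$$\|R_{li}\|\le\gamma^2L^{-3/2}\sum_{i<j<l}\sqrt{a_j}+\gamma\sum_{i<j<l}\|R_{ji}\|.$$

Taking the maximum over $l$ and using $9\gamma\le\frac12$, we get $\|R_{ki}\|\le2\gamma^2L^{-3/2}\sum_{i<j<k}\sqrt{a_j}$. For $i<j\le k$ we have $s_i\le2s_j$, and so $\lambda_k^2s_i\le2.5\lambda_j^2s_j$. Hence

$$\lambda_k^2s_i\,|E\operatorname{tr}(A_kR_{ki}\Sigma)|\le\lambda_k^2s_i\|A_k\|\,\|R_{ki}\|\le\frac{5\gamma^2}L\sum_{j=k-9}^{k-1}\sqrt{q_kq_j}.$$

The sum over $k\ge100$ is at most $(45\gamma^2/L)\sum_{k\ge91}q_k$. This does not exceed (10), because $45\gamma^2=25920\,\delta^2\le\delta/5$. Thus $\sum\nu_k\ge0$, and (7) gives (4).

PROOF OF THEOREM 1. Start with $z=X_1$ and $u=u_0$. By (4), each cycle preserves the inequality $E|z-\theta|^2\le1/u$.

For arbitrary $u_0$, take $T=\lceil(2\cdot10^6\kappa)^{1/2}\rceil$ and choose $\lambda$ so that $u'=\min(2u,\bar u)$. Then $\delta\le10^{-6}$, and $\bar u$ is reached in $\lceil\Lambda/\log2\rceil$ cycles. Rounding costs at most one observation per set-up.

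If $u_0\ge10^6\kappa$, take instead the integer $\lambda=\lfloor10^{-6}u/\kappa\rfloor$, so that $n_k=\lambda_k$. Take the largest $T$ with $u'\le\min(2u,\bar u)$. Then $T\le2000\sqrt\kappa$ and $(T+1)\lambda\le u/2$. As long as $2u\le\bar u$, a cycle therefore multiplies $u$ by at least $3/2$. Once $2u>\bar u$, one further cycle (omitted if $T=0$) leaves fewer than $(T+1)\lambda$ observations. These are used in at most $T+1$ cycles of length one, with integer parameters at most $\lambda$.

**3. Lower bounds by means of chains.** The first use of the construction in this section is to show that the order in Theorem 1 cannot be improved.

THEOREM 2. *In infinite dimension, $R^\circ(N,p)\ge V^2(1-\kappa^{-1/2})^{2p}$. Consequently*

$$P(\tau)\ge P^\circ(\tau)\ge\tfrac12(\sqrt\kappa-1)\big(\Lambda-\log(1+\tau)\big).$$

REMARK 3. The example behind Theorem 2 is essentially that of Drori and Taylor [6], who treat deterministic procedures with one point per stage. Chains go back to [10]. Random embeddings, Moreau envelopes and devices for handling distant design points are used in [4], [15]. We need a version which loses no constant factor and which admits errors.

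A *chain* consists of:

- a finite-dimensional Euclidean space $\mathcal E$ and a vector $\theta\in\mathcal E$ with $|\theta|=V$;
- convex Lipschitz functions $\psi_0,\dots,\psi_J$ on $\mathcal E$, with $\psi_J(y)=\langle\theta,y\rangle$ and $\psi_j(-\kappa\theta)=-\kappa V^2$ for all $j$;
- finitely supported laws $\pi_0,\dots,\pi_J$ of mean zero on the unit ball of $\mathcal E$.

Write $\Psi_j=\max_{i\le j}\psi_i$, and fix $\delta>0$. A pair $(y,a)$ is *close to* a subspace $W$ if $\operatorname{dist}(y+ca,W)\le\delta$ for some $c\in[0,1]$. We say that $W$ *holds at $j$* if $\psi_i(y)<\psi_j(y)$ for all $i>j$ whenever $(y,a)$ is close to $W$ and $a\in\partial\Psi_j(y)$.

LEMMA 2. *Given a chain, $\delta>0$, and a procedure with at most $N$ observations, there is a random problem satisfying the assumptions of Section 1 with the following properties. Each observation has a level $l$ and a record $a+e\in\mathcal E$, where $e$ is drawn afresh from $\pi_l$. If all $\pi_l$ are concentrated at $0$, the observations are free of error. With probability at least $1-\delta$, both of the following hold.*

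(a) *For each observation, let $W$ be the span of the records of earlier stages. There is a $y$ with $a\in\partial\Psi_l(y)$ and $(y,a)$ close to $W$. If $W$ holds at $j$, then $l\le j$.*

(b) *The error of the estimate is at least $\operatorname{dist}(\theta,W)-\delta$, where now $W$ is the span of all records.*

PROOF. For a linear isometry $U:\mathcal E\to\mathcal H$, let $Z(x)$ minimize

$$\Psi_J(U^*z)+\tfrac12|z+Lx|^2\quad\text{over }|z|\le\kappa V,\tag{11}$$

and put $K(x)=\kappa x+Z(x)$. The minimum in (11) is a Moreau envelope evaluated at $-Lx$. After division by $L$ it is a convex function of $x$ with the $L$-Lipschitz gradient $Z(x)+Lx$. Hence (2) holds. Since $\theta\in\partial\Psi_J(-\kappa\theta)$, we have $Z(U\theta)=-\kappa U\theta$, so the root is $U\theta$.

Put $y=U^*Z(x)$. The optimality condition for (11) reads

$$Z(x)=-c(Lx+Ua),\qquad 0<c\le1,\qquad a\in\partial\Psi_J(y).\tag{12}$$

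Take the largest possible $c$, which determines $a$. Let $l$ be the largest index with $\psi_l(y)=\Psi_J(y)$; then $a\in\partial\Psi_l(y)$. The quantities $c,a,l$ depend only on $U^*x$ and $|x|$. Define

$$Y_x=K(x)-cUe=(\kappa-cL)x-cU(a+e),\qquad e\sim\pi_l.$$

Choose $U$ uniformly among the isometries into a fixed subspace $\mathcal H_d$ of dimension $d$. We claim that, with probability tending to 1 as $d\to\infty$, every design point satisfies

$$\operatorname{dist}(U^*x,W)\le d^{-1/4}|x|,\tag{13}$$

where $W$ is the span of the records of earlier stages. The estimate is counted here as a design point of an additional stage.

To prove this, build up a subspace $\mathcal G\subset\mathcal H_d$. At each stage first adjoin, one at a time, the projections on $\mathcal H_d$ of the design points $x$, revealing each $U^*x$. Then reveal the records and their images under $U$, adjoining the records to $W$ and the images to $\mathcal G$. The revealed data determine the observations.

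Given these data and the auxiliary randomization, the law of $U$ is invariant under the orthogonal maps of $\mathcal H_d$ that fix $\mathcal G$ pointwise. This follows by induction, since such maps preserve every revealed value. Hence a new unit vector $v\perp\mathcal G$ contributed by a design point satisfies $E|U^*v|^2\le\dim\mathcal E/(d-2N)$.

Since $UW\subset\mathcal G$, the squared Hilbert-Schmidt norm of $P_{W^\perp}U^*P_{\mathcal G}$ equals $\operatorname{tr}(U^*P_{\mathcal G}U)-\dim W$. This quantity increases by $|U^*v|^2$ when $v$ is adjoined, and does not increase when a record is adjoined. Its maximum therefore has expectation $O(1/d)$. Markov's inequality gives (13).

Assume (13). By (12), $|cLx|\le\kappa V+|a|$, which is bounded independently of $x$ and $d$. Since $y+ca=-cLU^*x$, the pair $(y,a)$ is close to $W$ for large $d$.

The same argument applies to the minimizer $\hat z$ of (11) with $\Psi_j$ in place of $\Psi_J$. If $W$ holds at $j$, it follows that $\psi_i(U^*\hat z)<\psi_j(U^*\hat z)$ for $i>j$. Since $\Psi_J\ge\Psi_j$, with equality at $U^*\hat z$, we get $\hat z=Z(x)$ and $l\le j$. This proves (a).

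If the estimate has norm at most $2V$, (b) follows from (13) for large $d$. Otherwise its error exceeds $V\ge\operatorname{dist}(\theta,W)$.

PROOF OF THEOREM 2. Let $0<q<(1-\kappa^{-1/2})^2$ and $J=p$. Let $\theta=(\theta_0,\dots,\theta_p)$ have positive coordinates, with $\theta_j^2=V^2q^j(1-q)$ for $j<p$ and $\theta_p^2=V^2q^p$. Put

$$a_j=(\theta_0,\dots,\theta_{j-1},\sqrt\kappa\,\theta_j,0,\dots,0)\quad(j<p),\qquad a_p=\theta.$$

Let $b_j=\langle a_j-\theta,\theta\rangle$ and $\psi_j(y)=\langle a_j,y\rangle+\kappa b_j$, and concentrate all $\pi_j$ at $0$. Then $b_p=0$, and $b_j=V^2q^j(\sqrt\kappa(1-q)-1)>0$ for $j<p$. Thus for $i>j$,

$$\kappa(b_j-b_i)\ge\kappa(1-q)b_j>(\kappa-\sqrt\kappa)\theta_j^2.$$

Suppose that $W$ involves only the coordinates below $j$, and that $y+ca\in W$ with $c\in[0,1]$ and $a\in\operatorname{conv}(a_0,\dots,a_j)$. Then $y$ vanishes beyond coordinate $j$, and $y_j\ge-\sqrt\kappa\,\theta_j$. So

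$$\psi_j(y)-\psi_i(y)=(\sqrt\kappa-1)\theta_jy_j+\kappa(b_j-b_i)$$

is bounded below by a positive constant. As the $\psi_i$ are Lipschitz, $W$ holds at $j$ when $\delta$ is small.

By induction, on the event of Lemma 2 the records of stage $k$ involve only the coordinates below $k$. The error is then at least $\theta_p-\delta$. Let $\delta\to0$ and $q\to(1-\kappa^{-1/2})^2$. The second assertion follows from $-\log(1-\kappa^{-1/2})\le1/(\sqrt\kappa-1)$.

**4. General errors.**

THEOREM 3. *Assume (2), with general errors, in infinite dimension.*

(a) *If $\kappa>3$ and $1\le p<\frac12(\kappa-2)\Lambda$, then $R(N,p)$ is strictly greater than* (1).

(b) *If $u_0\ge\kappa$, then Block's process attains* (1) *with at most $\frac12\kappa(\Lambda+\log2)+1$ set-ups.*

Part (a) is a consequence of the following inequality, which will be used again in Section 5.

LEMMA 3. *Let $u^*>u_0$ and $\beta>0$. Let $\eta$ be positive, nonincreasing and continuously differentiable on $[u_0,u^*]$. Put*

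$$b(u)=\beta\Big(\eta(u)+\int_u^{u^*}\eta^2\Big),\qquad H(u)=\exp\int_{u_0}^u\eta,\qquad \mu=(1+ub)(1+u\eta),$$

$$\varphi(s,t)=\frac1{(1+sb(s))^2}\int_s^t\frac{H(u)^2}{H(s)^2}\,du.$$

*Assume that throughout $[u_0,u^*]$*

$$\beta(\kappa-\mu)>(1+ub)^2,\qquad \beta u(\eta-\eta'/\eta)\le1.\tag{14}$$

*If $\sum_{k=1}^p\varphi(s_{k-1},s_k)>N$ whenever $u_0=s_0\le s_1\le\cdots\le s_p=u^*$, then $R(N,p)\ge1/u^*$.*

REMARK 4. In the example below, raising the reciprocal of the squared error from $s$ to $t$ in one stage is charged $\varphi(s,t)$ observations. For small constant $\eta$ and $\Delta=t-s$,

$$\varphi(s,t)=\Delta+\eta\Delta(\Delta-2\beta s)+O(\eta^2),$$

and (14) permits any $\beta>1/L$. A loss thus appears as soon as $\Delta>2s/L$, which is exactly where condition (ii) of Block's Theorem 2 fails. Errors that delay progress along a chain are used, by a different mechanism, in [1].

PROOF OF LEMMA 3. *Auxiliary functions.* Define

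$$B=\frac\eta{1+u\eta},\qquad A=\frac H{1+u\eta},\qquad G=H(1+ub),\qquad \rho=\frac{B+b}A,\qquad I(u)=\int_{u_0}^uH^2.$$

Then $\varphi(s,t)=(I(t)-I(s))/G(s)^2$. Direct calculation gives

$$B'=-\frac{\eta^2-\eta'}{(1+u\eta)^2},\qquad A'=-uHB',\qquad (uHA)'=H^2-u^2H^2B',\qquad G=A(1+\rho uH)=\mu A.\tag{15}$$

Since $-b'=\beta(\eta^2-\eta')$, the second condition in (14) makes $G$ nondecreasing. Also $G\ge1$. Differentiating $\rho A=B+b$ gives $\rho'A=b'+\mu B'$. By the first condition in (14),

$$0<-G\rho'=-b'\big(\mu+(1+ub)^2/\beta\big)<-\kappa b'.$$

At $u^*$ we likewise have $G\rho=b(\mu+(1+ub)/\beta)<\kappa b$. Integration now yields

$$\kappa\big(b(s)-b(t)\big)>G(s)\big(\rho(s)-\rho(t)\big)\quad(s<t),\qquad \kappa b(s)>G(s)\rho(s).\tag{16}$$

*The chain.* By compactness, the least value of $\sum\varphi(s_{k-1},s_k)$ is $N+\gamma$ for some $\gamma>0$. Choose $u_0=t_0<\cdots<t_{J-1}=u^*$ with $I(t_{j+1})-I(t_j)<\gamma/p$. A subscript $j$ on one of the functions above denotes its value at $t_j$. Put $b_J=\rho_J=0$.

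Take the measure with mass $1/u_0-B(u_0)$ at $u_0$, density $-B'$ on $(u_0,u^*]$, and mass $B(u^*)$ at one further point. In its $L^2$ space let $\theta$ be the constant 1. Let $\theta_j$ be the indicator of $[u_0,t_j]$, and let $f_j(u)=uH(u)\theta_j(u)$. Then $|\theta|=V$, and by (15)

$$|\theta-\theta_j|^2=B_j,\qquad\langle\theta,f_j\rangle=A_j,\qquad|f_j|^2+I_j=t_jH_jA_j.\tag{17}$$

Form $\mathcal E$ by adjoining to the span of these functions orthonormal vectors $e_{l\omega}$, for $0\le l\le J$ and $1\le\omega\le\Omega$. We call these *error vectors*. Let $\pi_l$ be uniform on the vectors $\pm e_{l\omega}$. For $j<J$ define

$$\mathcal C_j=\Big\{v=\sum_{l<j}\sum_\omega v_{l\omega}e_{l\omega}:\ |v_{l\omega}|\le G_l,\ \ \sum G_l|v_{l\omega}|\le I_j\Big\},$$

$$\psi_j(y)=\kappa b_j+\langle\theta_j+\rho_jf_j,y\rangle+\rho_j\max_{v\in\mathcal C_j}\big(\langle v,y\rangle-2\delta|v|_1\big),$$

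where $|v|_1=\sum|v_{l\omega}|$. By (17), $\psi_j(-\kappa\theta)=-\kappa V^2$. With $\psi_J(y)=\langle\theta,y\rangle$ this is a chain, and its Lipschitz constants do not depend on $\delta$.

For $l<J$, every subgradient $a$ of $\Psi_l$ is a convex combination of vectors $\theta_i+\rho_i(f_i+v')$ with $i\le l$ and $v'\in\mathcal C_i$. Let $l\le j<J$, and let $v$ be a combination of error vectors with $|v_{i\omega}|\le G_i$ for all $i,\omega$. By (15) and (17),

$$|\langle f_j+v,a\rangle|\le\max_{i\le l}\big(A_i+\rho_i(|f_i|^2+I_i)\big)=G_l.\tag{18}$$

*The induction.* Apply Lemma 2. Except with probability $\delta+N^2/\Omega$, its conclusions hold and no error vector is drawn twice. We work on this event. Call an error vector *used* once it has been drawn. Say that the experiment is *at $j$*, where $j<J$, if:

- all records so far have levels $l<j$, and the sum of their $G_l^2$ is at most $I_j$;
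- in each record $a+e$, the vector $a$ involves only error vectors used at earlier stages.

Initially the experiment is at 0. Suppose it is at $j$, and let $W$ be the span of the records. Let $\mathcal D$ be the box of vectors supported on the used error vectors with $|v_{l\omega}|\le G_l$. Then $\mathcal D\subset\mathcal C_i$ for $j\le i<J$. On $\mathcal D$, both $|v|^2$ and $|v|_1$ are at most $I_j$.

There is a $v^*\in\mathcal D$ with $f_j+v^*\perp W$. To find it, go through the records in order. For the record $a+e$, choose the coordinate of $v^*$ along $e$ so that $\langle f_j+v^*,a+e\rangle=0$. The value $\langle f_j+v^*,a\rangle$ depends only on coordinates already chosen. By (18), the new coordinate is within its bound.

The vectors $\theta-\theta_j$ and $f_j+v^*$ are orthogonal to each other and to $W$. Hence

$$\operatorname{dist}(\theta,W)^2\ge B_j+\frac{A_j^2}{|f_j|^2+I_j}=B_j+\frac{A_j}{t_jH_j}=\frac1{t_j}\ge\frac1{u^*}.\tag{19}$$

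Next let $(y,a)$ be close to $W$, with $a\in\partial\Psi_l(y)$ for some $l\le j$. Write $y+ca=w+r$ with $w\in W$ and $|r|\le\delta$. Along any error vector, the coordinates of $a$ and $y$ cannot have opposite signs. Along an unused one the coordinate of $w$ vanishes, so that of $y$ is at most $\delta$ in absolute value. The penalty $2\delta|v|_1$ then forces the coordinate of $a$ to vanish. Thus $a$ involves only used error vectors.

It follows that $y^\circ=w-ca$ is the sum of a function supported on $[u_0,t_j]$ and a combination of used error vectors. For all $j\le i\le J$ we therefore have

$$\psi_i(y^\circ)=\kappa b_i+\langle\theta,y^\circ\rangle+\rho_i\xi,\qquad \xi=\max_{v\in\mathcal D}\big(\langle f_j+v,y^\circ\rangle-2\delta|v|_1\big).$$

Taking $v=v^*$ and using (18) gives $\xi\ge-G_j-2\delta I_j$. Since $|y-y^\circ|\le\delta$, for $i>j$ we get

$$\psi_j(y)-\psi_i(y)\ge\kappa(b_j-b_i)-G_j(\rho_j-\rho_i)-O(\delta).$$

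The constant in $O(\delta)$ does not depend on the records. By (16), $W$ holds at $j$ if $\delta$ is small enough.

If the next stage has $n$ observations, their levels are thus at most $j$. After it the experiment is at $j'$, the least index with $I_{j'}\ge I_j+nG_j^2$, provided such an index below $J$ exists. In that case $n>\varphi(t_j,t_{j'})-\gamma/p$. If there is no such index, then $n>\varphi(t_j,u^*)$.

Were the second case to occur within $p$ stages, addition of these inequalities would give more than $N$ observations. So (19) holds at the end. Apply Lemma 2(b), with $\Omega$ large and then $\delta$ small.

PROOF OF THEOREM 3. (a) Put $r=\Lambda/p$, so that $r>2/(\kappa-2)$. Choose $\beta\in(1/L,1/2)$ with $r>2\beta/(1-\beta)$. Then

$$\gamma=p\big[(1-\beta)(e^r-1)-r\big]>0.$$

In Lemma 3 take $\eta(u)=\zeta/u^2$ and $u^*=\bar u-\gamma\zeta$, with $\zeta$ small. Conditions (14) hold, since $\beta L>1$ and $2\beta<1$. Uniformly for $u_0\le s\le t\le u^*$,

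$$\varphi(s,t)=t-s+2\zeta\big[(1-\beta)(t/s-1)-\log(t/s)\big]+O(\zeta^2).$$

The bracket is convex in $\log(t/s)$. By Jensen's inequality, every partition satisfies

$$\sum\varphi(s_{k-1},s_k)\ge N-\gamma\zeta+2\gamma\zeta+O(\zeta^2)>N.$$

Hence $R(N,p)\ge1/u^*>1/\bar u$.

(b) Block's step takes $n\le2u/L$ observations at the current estimate $z$ and puts $z'=z-n\bar Y/(u+n)$. In the notation of Section 2, with $\theta=0$, this says $(u+n)z'=uz-n(g+\epsilon)$. Since $\langle g,z\rangle\ge|g|^2/L$, inequality (4) holds with $u'=u+n$ for general errors.

Take $n=\lfloor2u/L\rfloor$, or the number of observations remaining if that is smaller. Every full step multiplies $u-L/2$ by at least $(\kappa+1)/(\kappa-1)\ge e^{2/\kappa}$. Since $u_0-L/2\ge u_0/2$, the stated number of set-ups suffices.

**5. A tolerance in the error.** The difference between the two kinds of error persists when (1) is to be attained only approximately.

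THEOREM 4. *Assume (2), with general errors, in infinite dimension. Let $1/\kappa\le\tau\le1/50$ and $N\ge3u_0$. Then*

(a) $P(\tau)>\frac1{21}\sqrt{\kappa/\tau}$;

(b) *there is an absolute constant $C$ such that, if also $u_0\ge1$ and $N\ge C\kappa^2$, then*

$$C^{-1}\big(\sqrt\kappa\,\Lambda+\sqrt{\kappa/\tau}\big)\le P(\tau)\le C\big(\sqrt\kappa\,\Lambda+\sqrt{\kappa/\tau}\big).$$

PROOF. (a) Put $c=\sqrt{\kappa\tau}$, so that $1\le c\le\kappa/50$. In Lemma 3 take

$$\eta=c/\bar u,\qquad\beta=2/\kappa,\qquad u^*=\bar u/(1+2\tau).$$

Then $ub\le2c(1+c)/\kappa\le4\tau$ and $\mu\le\kappa/20$, so (14) holds. Moreover

$$\varphi(s,t)\ge(1-8\tau)\big(t-s+\eta(t-s)^2\big).$$

The length $u^*-u_0$ is at least $(1-3\tau)N$, and $\eta(u^*-u_0)\ge0.7c$. By Schwarz's inequality, every partition satisfies

$$\sum\varphi(s_{k-1},s_k)\ge N(1-11\tau)(1+0.7c/p).$$

This exceeds $N$ if $p\le c/(21\tau)=\frac1{21}\sqrt{\kappa/\tau}$. For such $p$ we get $R(N,p)\ge(1+2\tau)/\bar u$.

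(b) The lower bound follows from (a) and Theorem 2, since $\Lambda\ge\log4$.

For the upper bound, use the cycles of Section 2 to raise the weight from $u_0$ to $\tilde u=(1-\tau/4)\bar u$, doubling it in every cycle but the last. Give the cycle starting at $u$ the length $\lceil\sqrt{2\kappa/\delta(u)}\rceil$, where

$$\delta(u)=\delta_1\min\big(1,\ \tau\sqrt{\bar u/u}\,\big)$$

and $\delta_1\le10^{-6}$ is an absolute constant. The value of $\delta$ for this cycle is then at most $\delta(u)$.

Summing a geometric series shows that the number of set-ups is $p=O(\sqrt\kappa\,\Lambda+\sqrt{\kappa/\tau})$. The additional terms in Lemma 1 total at most $C_1\delta_1\tau\sum\sqrt{\bar uu}$, which is at most $\tau\tilde u/4$ for small $\delta_1$. The mean square error is therefore at most $(1+\tau/4)/\tilde u\le(1+\tau)/\bar u$.

The number of observations is at most $N-\tau\bar u/4+p$. Here $p=O(\sqrt\kappa\log\bar u+\kappa)$ and $\tau\bar u\ge\bar u/\kappa$. So this number is at most $N$ when $N\ge C\kappa^2$ with $C$ large.

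REMARK 5. We have not tried to reduce the constants in Section 2, and as they stand the process has fewer set-ups than Block's only for very large $\kappa$. The best constant in (i) is not determined here. The errors of Section 4 are bounded and symmetric, but they are not normal and their law varies with $x$. Whether Theorem 1 extends to all errors whose law does not depend on $x$ is left open.
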